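# Beyond Two-Stage Learning-to-Defer: One Expert Bit Makes ReLU Classifiers Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning-to-defer (L2D) system can be trained in one stage, on a trunk shared by the class and expert heads, or in two stages, with the classifier frozen first. For the decoupled surrogate, both schedules have the same unrestricted optimum. We show that their computational costs can differ exponentially. Let the inputs be Gaussian in dimension $d$, and let the class logits come from a bias-free ReLU network of any depth. Suppose that one expert's accuracy is a strictly convex function of the class posterior, with symmetry and smoothness conditions when there are more than two classes. We prove that a shared trunk grown from the gradients of the decoupled surrogate learns the posterior, all $J$ expert utilities, and a near-Bayes deferral rule. It uses $C(d+\log J)$ examples and polynomial time, where $C$ is independent of $d$ and $J$. In contrast, every two-stage method with a statistical-query first stage has cost $d^{\Omega(q)}$ on networks with $2q$ units, even with an optimal router. The proof rests on a rigidity theorem: while the trunk misses a relevant direction, a second moment of the label or of the expert's correctness bit exposes one. As a special case, two independent labels per example make these classifiers fixed-parameter learnable.

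## 1 Introduction

In learning-to-defer (L2D), a model either predicts a label or passes the input to one of $J$ experts (Madras et al., 2018; Mozannar and Sontag, 2020). The best choice is determined by the class posterior $\eta(x)$ and the expert accuracies $\alpha_j(x)$. Montreuil et al. (2026) estimate these quantities with a *decoupled surrogate*, which has a softmax head for the classes and one sigmoid head per expert. They prove that it recovers $(\eta,\alpha)$ and that its heads have no direct gradient coupling.

Their analysis leaves open what the heads do to each other through a shared trunk. With disjoint networks the objective separates, so two-stage training has the same global solutions. Yet sharing helps in their experiments. On Covertype, the jointly trained classifier is even more accurate than a standalone one ($0.941$ against $0.929$). Consistency cannot account for such a gain, because the class head has the same target in both cases. We ask whether expert supervision can make a classifier learnable when the labels alone do not.

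It can, for all bias-free ReLU networks under Gaussian inputs. A label is a single draw from $\eta(x)$, so the expectation of any statistic of $(X,Y)$ is linear in $\eta$. Linear statistics can cancel to arbitrarily high order. An expert who makes more mistakes on ambiguous inputs supplies a *convex* function of $\eta$. We prove that the linear and convex statistics cannot all cancel, even at second order, until every relevant direction has been found.

**Contributions.**

- We prove a rigidity theorem for softmax ReLU networks of any depth and with any number of classes. Conditional on any subspace, either that subspace determines the posterior, or one explicit second-order statistic is nonzero (Theorem 5).
- We deduce our main result: one-stage training learns $(\eta,\alpha)$ from $C(d+\log J)$ examples in polynomial time. For binary labels and a quadratic accuracy profile, $C$ does not depend on the width or depth of the network (Theorem 6).
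- We obtain an exponential separation between one-stage and two-stage L2D in a well-specified model (Theorem 4).
- We identify a limit of decoupling. Losses that are affine in the correctness bits cannot use agreement between redundant experts. This can cost $d^{\Omega(q)}$, and one additional head removes the cost (Proposition 8).

Our algorithm grows the trunk greedily from loss gradients; it is not plain stochastic gradient descent. The constant $C$ comes from a compactness argument. On the family that gives the separation, the upper bound is polynomial in all parameters.

## 2 Related Work

Most of the theory of L2D concerns the consistency of surrogates. This includes one-stage methods (Mozannar and Sontag, 2020; Verma et al., 2023; Cao et al., 2023; Mao et al., 2025) and two-stage methods (Narasimhan et al., 2022; Mao et al., 2023).

**Joint and staged training.** Liu et al. (2026) and Montreuil et al. (2026) study how expert terms damage the classifier and how to prevent this. The closest comparison of schedules is by Charusaie et al. (2022). Their gap between joint and staged learning comes from limited model capacity, and they regard joint learning as the harder optimization problem. Our gap occurs when the Bayes classifier belongs to the model class, and it is staged learning that is computationally hard.

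**Learning ReLU networks.** Chen, Klivans, and Meka (2021) proved that bias-free ReLU networks are fixed-parameter learnable under Gaussian inputs. Diakonikolas et al. (2025b) extended this to homogeneous Lipschitz functions of a few directions. Damian, Lee, and Bruna (2025) obtained $O(d)$ samples for every fixed piecewise linear link. These results observe the real-valued output of the network and use its extreme values, which a class label does not reveal. We observe only a label and one bit. In the terminology of Damian et al., we show that this pair has generative leap at most two, although the leap of the label alone is unbounded.

We borrow two ideas from this literature. The first is to compare a network with its restriction to the current subspace. The second is to enlarge that subspace using conditional moments (see also Li, 1992; Diakonikolas et al., 2025a). Our hard network and its correlation bound are due to Diakonikolas et al. (2020). The new technical ingredient is Theorem 5.

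**Richer supervision.** Nonlinear transformations of a real-valued label can speed up feature learning (Lee et al., 2024), and the loss determines which transformations its gradients see (Joshi et al., 2024). No transformation of a categorical label yields a nonlinear function of $\eta$. Cheng et al. (2022) show statistical benefits of repeated labels. Our benefit is computational.

## 3 Preliminaries

**Multi-expert learning to defer.** An example consists of an input $X\in\mathbb R^d$, a label $Y\in[K]$, and expert answers $M_1,\dots,M_J$. Put $T_j=\mathbf 1\{M_j=Y\}$ and

$$
O=(e_Y,T_1,\dots,T_J),\qquad G(x)=\mathbb E[O\mid X=x]=(\eta(x),\alpha(x)).
$$

A classifier $h$ and a router $r:\mathbb R^d\to\{0,\dots,J\}$ have conditional accuracy $\eta_{h(x)}(x)$ if $r(x)=0$, and $\alpha_{r(x)}(x)$ otherwise. The regret $\operatorname{Reg}(h,r)$ is the expected gap between $\max_iG_i(X)$ and this accuracy. Choosing the largest coordinate of an estimate $\widehat G$ gives

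$$
\operatorname{Reg}\le 2\,\mathbb E\|\widehat G(X)-G(X)\|_\infty. \tag{1}
$$

The same bound holds for the excess error of the classifier alone.

**The decoupled surrogate.** For a softmax output $p$, sigmoid outputs $u_j$, and $\lambda>0$, the loss of Montreuil et al. (2026) is

$$
\Phi=-\log p_y-\frac\lambda J\sum_{j=1}^J\big[t_j\log u_j+(1-t_j)\log(1-u_j)\big].
$$

Its derivative in the $i$th output score is $c_i\big((p,u)_i-O_i\big)$, where $c_i=1$ for classes and $c_i=\lambda/J$ for experts.

**The data model.** Let $\sigma$ be the logistic function, and write $\eta_F=\operatorname{softmax}\circ F$.

**Definition 1 (Logit classes).** The class $\mathcal N(m,S)$ consists of the bias-free ReLU networks $F:\mathbb R^m\to\mathbb R^K$, of any depth, with at most $S$ hidden units and weights in $[-S,S]$. For $K=2$, the class $\mathcal H(m,L)$ consists of the maps $F=(f,0)$ where $f$ is $L$-Lipschitz and $f(sz)=sf(z)$ for all $s\ge0$.

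**Definition 2 (Difficulty profile).** A difficulty profile is a Lipschitz, strictly convex function $A$ from the probability simplex on $[K]$ to $[0,1]$. If $K\ge3$, we also require $A$ to be symmetric and $C^2$ on the closed simplex, with positive definite Hessian along the simplex.

For example, suppose an expert knows the label with probability $\pi<1$ and otherwise guesses independently from $\eta(x)$. This expert has profile

$$
A_\pi(p)=\pi+(1-\pi)\|p\|_2^2.
$$

For $K=2$, another example is a Bayes-rational expert who sees $x$ and a measurement of $Y$ corrupted by independent Gaussian noise.

**Definition 3 (Admissible problem).** A problem is $(\mathcal F,A,\Lambda)$-admissible if the following hold for some $U\in\mathbb R^{m\times d}$ with orthonormal rows.

1. $X\sim N(0,I_d)$ and $\eta(x)=\eta_F(Ux)$ for some $F\in\mathcal F$.
2. At least one expert, whose index need not be known, has accuracy $A(\eta(x))$.
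3. Every expert has accuracy $\alpha_j(x)=a_j(Ux)$. With $Z\sim N(0,I_m)$, for all $z$ and all $\|w\|\le1$,

$$
|a_j(z+w)-a_j(z)|\le\Lambda\Big(\|\eta_F(z+w)-\eta_F(z)\|+\mathbb E\|\eta_F(Z+w)-\eta_F(Z)\|\Big). \tag{2}
$$

Any bias-free network on $\mathbb R^d$ with $S$ hidden units and incoming weight vectors of norm at most $S$ fits condition 1 with $m\le S$. No independence is assumed among the experts, or between them and the label.

Condition 3 says that experts react only to features that matter for the label. It holds for all Lipschitz functions of $\eta$. If $\eta_F$ has no invariant direction, it holds for *every* Lipschitz $a_j$, with a suitable $\Lambda$. Indeed, the expectation in (2) is then at least $c\|w\|$ on the unit ball. Near zero this follows from Fatou's lemma. Away from zero it follows from continuity, since homogeneity turns any period into an invariant direction.

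**Statistical queries.** A statistical query of tolerance $\tau$ returns the expectation of a chosen $[-1,1]$-valued function of an example, up to an adversarial error $\tau$ (Kearns, 1998). This model covers training any network with bounded gradients known to precision $\tau$.

## 4 The Two-Stage Bottleneck

For even $q\ge2$, let $b_i\in\mathbb R^2$ be the unit vector at angle $i\pi/q$, and define

$$
f_q(z)=\cot\!\Big(\frac{\pi}{2q}\Big)\sum_{i=0}^{2q-1}(-1)^i\operatorname{ReLU}(\langle b_i,z\rangle).
$$

Consider binary problems with $\eta_1(x)=\sigma(f_q(Ux))$ and one expert with profile $A_{1/4}$. These problems are admissible, and only $U\in\mathbb R^{2\times d}$ is unknown. The Bayes rule defers when $|f_q(Ux)|<\log2$ and predicts otherwise.

**Theorem 4 (Separation of the schedules).** *There are absolute constants $c>0$ and $d_0$ such that the following hold for $d\ge d_0$ and even $q\in[2,d^{1/3}]$.*

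*(a) Let a randomized first stage make at most $e^{\sqrt d/32}$ statistical queries to $(X,Y)$, of tolerance at least $2d^{-q/8}$, and output a classifier $h$. For some $U$ and some valid oracle, with probability at least $0.9$,*

$$
\inf_r\operatorname{Reg}(h,r)\ge c.
$$

*(b) A one-stage learner attains regret $\varepsilon$, with probability $1-\delta$, from $\operatorname{poly}(q/\varepsilon)\,(d+\log(1/\delta))$ examples in polynomial time. It obtains its trunk from a single gradient of the expert term of $\Phi$.*

The proof is in Appendix C. For $q$ of order $d^{1/3}$, part (b) is polynomial in $d$, whereas part (a) requires $\exp(\Omega(d^{1/3}))$ queries or inverse precision. Part (a) allows any loss, any architecture, and a router that knows the distribution. It also covers simultaneous training of disjoint networks, since the class network then receives gradients that involve only $(X,Y)$.

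The kind of expert matters. If the expert answers are generated from $Y$ by a fixed confusion matrix (Dawid and Skene, 1979), every query reduces to a query about $(X,Y)$, and the classifier remains hard to learn.

## 5 Learning Through a Shared Trunk

We now show that the benefit in Theorem 4(b) extends to every admissible problem.

### 5.1 Formulation and Prediction

The trunk is the projection $x_V$ of $x$ onto a subspace $V$. Let $P^\perp$ project onto $V^\perp$, and put $x_\perp=P^\perp x$. Let $(h_\beta)$ be an orthonormal basis, for the Gaussian measure, of the polynomials on $V$ of degree at most $N$. Put $\tilde h_\beta=h_\beta\mathbf 1\{|h_\beta|\le B\}$.

To look for a new direction, give output $i$ the score

$$
\sum_\beta\tilde h_\beta(x_V)\,\big\langle\Theta_{i\beta},\,x_\perp x_\perp^\top-P^\perp\big\rangle .
$$

Let $\widehat M_{i\beta}$ be $-1/c_i$ times the gradient of the empirical loss in $\Theta_{i\beta}$ at $\Theta=0$. It is the sample mean of

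$$
(O_i-o_i)\,\tilde h_\beta(X_V)\,(X_\perp X_\perp^\top-P^\perp), \tag{3}
$$

where $o_i=1/K$ for classes and $o_i=1/2$ for experts.

**Algorithm 1** (parameters $N,B,\kappa$). Start from $V=\{0\}$.

1. On a fresh batch, maximize $\big(\sum_\beta\|\widehat M_{i\beta}w\|^2\big)^{1/2}$ over outputs $i$ and unit vectors $w$. This is one eigenvector computation per output.
2. If the maximum is at least $3\kappa/4$, add the maximizer $w$ to $V$ and return to step 1.
3. Otherwise, partition $V$ into cells. On a fresh batch, minimize $\Phi$ over heads that are constant on each cell. The minimizer $\widehat G$ is the cellwise average of $O$.

At test time the system takes the action with the largest coordinate of $\widehat G$. The heads interact only through $V$.

### 5.2 Gradient Structure

For $\varphi:\mathbb R^m\to\mathbb R$, define the radial statistic

$$
\mathcal R[\varphi]=\mathbb E\big[\varphi(Z)(\|Z\|^2-m)\big],\qquad Z\sim N(0,I_m).
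$$

It vanishes on constants, and traces of the matrices in (3) measure it. In the next theorem, $v$ stands for the features already in the trunk and $z$ for the remaining ones.

**Theorem 5 (Rigidity).** *Let $f:\mathbb R^m\times\mathbb R^m\to\mathbb R^K$ and $\eta=\operatorname{softmax}\circ f$. Assume one of the following.*

*(a) $f$ is a bias-free ReLU network and $A$ is a difficulty profile.*

*(b) $K=2$, $f$ is Lipschitz and positively homogeneous, and $A=A_\pi$.*

*Suppose that for every $v$,*

$$
\mathcal R[\eta_k(v,\cdot)]=0\quad(k\in[K]),\qquad \mathcal R[A(\eta(v,\cdot))]=0. \tag{4}
$$

*Then $\eta(v,z)=\eta(v,0)$ for all $v$ and $z$.*

The proof is in Appendix A. At $v=0$ the reason is simple: moving outward along a ray sharpens the posterior, so a symmetric profile increases with $\|z\|$. For $v\ne0$, the logits can oscillate along rays in $z$, and this monotonicity fails. We instead follow (4) along $sv$ as $s\to\infty$, where the softmax saturates and each class must be examined on its own exponential scale.

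### 5.3 Sample and Time Guarantee

**Theorem 6 (One expert suffices).** *Let $\mathcal F=\mathcal N(m,S)$ with any difficulty profile $A$, or let $\mathcal F=\mathcal H(m,L)$ with $A=A_\pi$. For all $\Lambda$ and $\varepsilon>0$, there are a constant $C=C(\mathcal F,A,\Lambda,\varepsilon)$ and parameters for Algorithm 1 with the following property. On every $(\mathcal F,A,\Lambda)$-admissible problem, with any $d$ and $J$, the algorithm uses*

$$
n\le C\big(d+\log(J/\delta)\big)
$$

*examples and $C\cdot\operatorname{poly}(n,d,J)$ time, where the polynomial has absolute degree. With probability at least $1-\delta$,*

$$
\mathbb E\|\widehat G(X)-(\eta(X),\alpha(X))\|_\infty\le\varepsilon.
$$

*In particular, the deferral regret and the classifier's excess error are both at most $2\varepsilon$.*

The proof is in Appendix B. The class $\mathcal H(m,L)$ contains networks of unbounded width and depth, so in that case the guarantee is independent of network size.

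An independent second draw of the label is an expert with profile $A_0$. This gives a consequence for ordinary classification.

**Corollary 7 (Two labels per example).** *Under Gaussian inputs, posteriors with logits in $\mathcal N(m,S)$ or $\mathcal H(m,L)$ are learnable to any fixed accuracy in polynomial time from $O(d)$ examples, each carrying two conditionally independent labels.*

Since $A_0(\eta)\le\max_k\eta_k$, such an expert never improves on the Bayes classifier. An expert can therefore be useless at deployment and still decide whether training is feasible.

### 5.4 What Decoupling Discards

The same mechanism limits the surrogate when the hard function is an expert's own accuracy. Call a query *marginal* if, for each $(x,y)$, it is affine in $(t_1,\dots,t_J)$. For any network, every gradient coordinate of the decoupled surrogate is marginal. The same holds for the additive cross-entropy, one-vs-all, asymmetric softmax, and linear acceptable-mass losses analyzed by Montreuil et al. (2026).

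**Proposition 8 (Agreement between experts).** *Let $K=2$, let $X\sim N(0,I_d)$, and let $Y$ be uniform and independent of $(X,T)$. Given $X=x$, let $T_1,\dots,T_J$ be independent with common mean $\sigma(f(Ux))$.*

*(a) For $f=f_q$ and any $J\ge1$, consider a learner that makes only marginal queries, within the ranges of Theorem 4(a). For some $U$ and some valid oracle, its regret is at least an absolute positive constant with probability at least $0.9$.*

*(b) For $J\ge2$, add one sigmoid head trained on $\mathbf 1\{T_1=T_2\}$. Then every $(f,0)\in\mathcal H(m,L)$ can be learned to regret $\varepsilon$, with probability $1-\delta$, from $C(m,L,\varepsilon)(d+\log(1/\delta))$ examples in polynomial time.*

The proof is in Appendix D. For $J=1$ all queries are marginal, so part (a) also shows that condition 3 of Definition 3 cannot simply be dropped.

**Synthesis.** The table lists the dependence on $d$. Lower bounds refer to the number or inverse tolerance of statistical queries.

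| Unknown network | Supervision used to learn its features | Cost |
|---|---|---|
| Class logits | Labels only | $d^{\Omega(q)}$ (Theorem 4) |
| Class logits | Labels and one expert with a difficulty profile | $O(d)$ examples (Theorem 6) |
| Common expert logit | Any number of marginal expert heads | $d^{\Omega(q)}$ (Proposition 8) |
| Common expert logit | Two experts and one agreement head | $O(d)$ examples (Proposition 8) |

## 6 Conclusion

One-stage and two-stage L2D can have the same optimum and exponentially different costs. An expert's correctness can carry nonlinear information about the class posterior, and a shared trunk passes this information to the classifier. For bias-free ReLU networks under Gaussian inputs, one such bit is enough to learn from linearly many examples.

## A Proof of Theorem 5

**Lemma 9.** *Let $\varphi$ be continuous, of at most exponential growth, and nondecreasing along every ray from the origin. Then $\mathcal R[\varphi]\ge0$, with equality only if $\varphi$ is constant.*

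**Proof.** Write $Z=\rho\theta$ with $\rho=\|Z\|$. The radius and direction are independent and $\mathbb E\rho^2=m$, so

$$
\mathcal R[\varphi]=\mathbb E\big[(\varphi(\rho\theta)-\varphi(\sqrt m\,\theta))(\rho^2-m)\big].
$$

The integrand is nonnegative. If its mean is zero, $\varphi$ is constant on each ray, and by continuity it equals $\varphi(0)$. ∎

### A.1 ReLU Logits

For $\bar p$ in the interior of the simplex, let $D(\cdot,\bar p)$ be $A$ minus a supporting affine function at $\bar p$. By strict convexity, $D(p,\bar p)\ge0$, with equality only at $p=\bar p$.

Fix $v$. Relabel the classes so that class 1 has the largest logit at $(v,0)$, and subtract $f_1$ from all logits. Then $f_1\equiv0$ and $f(v,0)=-g$, with $g\ge0$ and $g_1=0$.

The map $f$ is linear on each of finitely many closed convex cones that cover the space. Every point close enough to $(v,0)$ shares one of these cones with it. Hence there are $\rho_0>0$ and a continuous, positively homogeneous $\psi:\mathbb R^m\to\mathbb R^K$, with $\psi_1\equiv0$, such that $f(v,z)=-g+\psi(z)$ for $\|z\|\le\rho_0$. By homogeneity,

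$$
\eta(sv,z)=p_s(z):=\operatorname{softmax}(-sg+\psi(z))\qquad\text{for }\|z\|\le s\rho_0. \tag{5}
$$

Both sides of (5) are bounded for all $z$. So (4) and the Gaussian tail bound give, for some $c>0$ and as $s\to\infty$,

$$
\mathcal R[p_{s,k}]=O(e^{-cs^2})\quad(k\in[K]),\qquad \mathcal R[A(p_s)]=O(e^{-cs^2}). \tag{6}
$$

These errors tend to zero even after multiplication by any factor $e^{Cs}$. The first two steps show that $\psi\equiv0$.

**Step 1: the top classes.** Let $I_0=\{k:g_k=0\}$. As $s\to\infty$, $p_s(z)$ converges to the softmax $p_\infty(z)$ of $(\psi_k(z))_{k\in I_0}$, padded with zeros. The vector $\bar p_\infty=p_\infty(0)$ is uniform on $I_0$. By (6) and dominated convergence, $\mathcal R$ vanishes on $A(p_\infty)$ and on each coordinate of $p_\infty$.

Suppose $K\ge3$. With $p=p_\infty(\rho z)$,

$$
\frac{d}{d\rho}A(p_\infty(\rho z))=\frac12\sum_{k,l\in I_0}p_kp_l\,\big(\partial_{e_k-e_l}A(p)\big)\big(\psi_k(z)-\psi_l(z)\big).
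$$

For a symmetric convex function, $\partial_{e_k-e_l}A(p)$ has weakly the sign of $p_k-p_l$. This is also the sign of $\psi_k(z)-\psi_l(z)$, so the derivative is nonnegative. Lemma 9 gives $A(p_\infty)\equiv A(\bar p_\infty)$. By symmetry and strict convexity, $\bar p_\infty$ is the unique minimizer of $A$ on the face indexed by $I_0$. Thus $p_\infty\equiv\bar p_\infty$.

For $K=2$, this conclusion is trivial if $|I_0|=1$. If $|I_0|=2$, it follows by applying Lemma 9 to $D(p_\infty,\bar p_\infty)$, which is nondecreasing along rays. In all cases, $\psi_k\equiv\psi_1\equiv0$ for $k\in I_0$.

**Step 2: the lower classes.** Suppose $\psi\not\equiv0$. Put

$$
\gamma=\min\{g_k:\psi_k\not\equiv0\},\qquad I=\{k:g_k=\gamma\}.
$$

Step 1 shows that $\gamma>0$. Write

$$
\xi_k=e^{\psi_k}-1,\qquad \bar p_s=p_s(0),\qquad \Delta_s=\sum_k\bar p_{s,k}\xi_k.
$$

Then

$$
p_{s,k}=\bar p_{s,k}\,\frac{1+\xi_k}{1+\Delta_s}. \tag{7}
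$$

We have $1+\Delta_s\ge\bar p_{s,1}\ge1/K$ and $e^{sg_k}\bar p_{s,k}=\bar p_{s,1}\to1/|I_0|$. Since $\xi_k\equiv0$ whenever $g_k<\gamma$,

$$
e^{s\gamma}|\Delta_s|\le\sum_k|\xi_k|,\qquad e^{s\gamma}\Delta_s\longrightarrow\frac1{|I_0|}\sum_{k\in I}\xi_k.
$$

The $\xi_k$ grow at most exponentially, so these bounds justify the limits inside $\mathcal R$ below.

Divide the first relation in (6) by $\bar p_{s,k}$ and let $s\to\infty$. By (7), $\mathcal R[\xi_k]=0$ for every $k$. Therefore $\mathcal R[\Delta_s]=0$ exactly, for every $s$.

Next take $k=1$ in (7), and use

$$
\frac1{1+\Delta_s}=1-\Delta_s+\frac{\Delta_s^2}{1+\Delta_s}.
$$

It follows that $\mathcal R[\Delta_s^2/(1+\Delta_s)]=O(e^{-cs^2})$. Multiplying by $e^{2s\gamma}$ and passing to the limit gives

$$
\mathcal R\Big[\Big(\sum_{k\in I}\xi_k\Big)^2\Big]=0. \tag{8}
$$

We claim that also

$$
\mathcal R\Big[\sum_{k\in I}\xi_k^2\Big]=0. \tag{9}
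$$

If $|I|=1$, this is (8). Otherwise $K\ge3$, so $A$ is smooth and symmetric. By (7), $p_{s,k}-\bar p_{s,k}=\bar p_{s,k}(\xi_k-\Delta_s)/(1+\Delta_s)$. Hence

$$
|I_0|\,e^{s\gamma}(p_s-\bar p_s)\longrightarrow\sum_{k\in I}\xi_k\,(e_k-\bar p_\infty),
$$

and the left side is bounded by a constant times $\sum_k|\xi_k|$. By Taylor's formula, $2|I_0|^2e^{2s\gamma}D(p_s,\bar p_s)$ converges to the Hessian form of $A$ at $\bar p_\infty$, evaluated at the limit vector.

Permutations of $I$ preserve both $A$ and $\bar p_\infty$. This form therefore equals

$$
a_1\sum_{k\in I}\xi_k^2+a_2\Big(\sum_{k\in I}\xi_k\Big)^2
$$

for some constants $a_1,a_2$. Evaluating the Hessian at $e_k-e_l$, for distinct $k,l\in I$, shows that $a_1>0$. Since $\nabla A$ is bounded, (6) gives $\mathcal R[D(p_s,\bar p_s)]=O(e^{-cs^2})$. So $\mathcal R$ vanishes on the displayed form, and (8) yields (9).

Each $\xi_k^2=(e^{\psi_k}-1)^2$ is nondecreasing along rays and vanishes at the origin. By (9) and Lemma 9, $\psi_k\equiv0$ for all $k\in I$. This contradicts the definition of $\gamma$. Hence $\psi\equiv0$.

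**Step 3: from local to global.** Choose $s$ with $s\rho_0>\sqrt m$, and put

$$
\varphi(z)=D\big(\eta(sv,z),\eta(sv,0)\big).
$$

By (4), $\mathcal R[\varphi]=0$. By (5), $\varphi$ vanishes for $\|z\|\le s\rho_0$. Outside this ball, $\varphi\ge0$ and $\|z\|^2-m>0$. Thus $\varphi\equiv0$, and $\eta(sv,z)=\eta(sv,0)$ for all $z$.

Since $f_1\equiv0$, the posterior determines the logits, so $f(sv,z)=f(sv,0)$ for all $z$. Homogeneity gives $f(v,z)=f(v,0)$. ∎

### A.2 Homogeneous Lipschitz Logits

Let $f$ now denote the scalar difference of the two logits, and let $L$ be its Lipschitz constant. Since $A_\pi$ is quadratic, (4) says that $\mathcal R$ vanishes on every quadratic polynomial in $\sigma(f(v,\cdot))$, for every $v$.

Fix $v$. Replacing $f$ by $-f$ if necessary, assume $b=f(v,0)\ge0$. Put $\psi(y)=f(v,y)-b$, so that $|\psi(y)|\le L\|y\|$. For $s>0$, write $t=s\psi(y)$ and $u=sb+t$, and define

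$$
H(s,y)=\Big(\frac{\sigma(u)-\sigma(sb)}{\sigma(-sb)}\Big)^2=\sigma(u)^2(1-e^{-t})^2.
$$

Then $H\le e^{2|t|}$. For $t\ne0$,

$$
\frac s2\,\partial_s\log H=u\,\sigma(-u)+\frac{t}{e^t-1}\ \ge\ \frac{|t|}{e^{|t|}-1}\ \ge\ e^{-|t|}. \tag{10}
$$

For $t>0$, the first inequality holds because $u>0$. For $t<0$, it follows from $u\sigma(-u)\ge-|t|$ and $t/(e^t-1)=|t|+|t|/(e^{|t|}-1)$.

Let $\phi$ be the standard Gaussian density, and set

$$
W(s)=\mathbb E\,H(s,Z/s)=\int H(s,y)\,s^m\phi(sy)\,dy.
$$

Locally uniformly in $s$, both $H$ and $\partial_sH$ grow at most exponentially in $y$. Differentiating the integral gives

$$
sW'(s)=\mathbb E\big[s\,(\partial_sH)(s,Z/s)\big]-\mathcal R\big[H(s,\cdot/s)\big].
$$

By homogeneity, $H(s,z/s)$ is a quadratic polynomial in $\sigma(f(sv,z))$, so the last term vanishes. At $y=Z/s$ we have $|t|\le L\|Z\|$. By (10) and Cauchy–Schwarz,

$$
sW'(s)\ge2\,\mathbb E\big[e^{-L\|Z\|}H\big]\ge\frac{2W(s)^2}{\mathbb E[e^{L\|Z\|}H]}\ge\frac{2W(s)^2}{\mathbb E\,e^{3L\|Z\|}}.
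$$

If $W(1)>0$, then $1/W$ stays positive for $s\ge1$ and decreases at least linearly in $\log s$. This is impossible. Hence $W(1)=0$, so $\psi\equiv0$. ∎

## B Proof of Theorem 6

Constants in this appendix depend only on $(\mathcal F,A,\Lambda,\varepsilon)$. Both logit classes are uniformly Lipschitz and compact under locally uniform convergence. For $\mathcal N(m,S)$, this holds because there are finitely many architectures, each with a compact parameter set. For $\mathcal H(m,L)$, it follows from the Arzelà–Ascoli theorem. By (2), the coordinates of $\eta_F$ and all the $a_j$ have a common Lipschitz constant $L_0\ge1$.

Define

$$
M_{i\beta}=\mathbb E\big[O_i\,h_\beta(X_V)(X_\perp X_\perp^\top-P^\perp)\big],\qquad
\Gamma(V)=\max_{i}\max_{\|w\|=1}\Big(\sum_\beta\|M_{i\beta}w\|^2\Big)^{1/2}.
$$

### B.1 Small Gradients Certify the Trunk

**Lemma 10.** *For every $\varepsilon'>0$ there are $N$ and $\kappa>0$, independent of $d$, $J$, and $V$, such that $\Gamma(V)<\kappa$ implies $\mathbb E\|G(X)-G(X_V)\|_\infty\le\varepsilon'$.*

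**Proof.** Consider tuples $(F,a,B_1,B_2)$, where $F\in\mathcal F$, the function $a:\mathbb R^m\to[0,1]$ satisfies (2), and the $m\times m$ matrices satisfy $B_1B_1^\top+B_2B_2^\top=I_m$. Condition (2) is closed under locally uniform limits. By Arzelà–Ascoli, these tuples form a compact space.

Let $v,z$ be independent standard Gaussian vectors in $\mathbb R^m$. Choose $R$ so that both have norm at most $R$ with probability at least $1-\varepsilon'/2$. Call a tuple *bad* if

$$
\max_{\|v\|,\|z\|\le R}\big\|(\eta_F,a)(B_1v+B_2z)-(\eta_F,a)(B_1v)\big\|_\infty\ge\varepsilon'/2.
$$

The bad tuples form a closed, hence compact, subset.

For a bad tuple, $f(v,z)=F(B_1v+B_2z)$ violates (4). Otherwise Theorem 5 would apply. Since $[B_1\ B_2]$ is onto, $\eta_F$ would be invariant along the range of $B_2$. By (2), so would $a$, and the tuple would not be bad.

Hence, for some $g\in\{\eta_{F,1},\dots,\eta_{F,K},A\circ\eta_F\}$, the bounded continuous function $v\mapsto\mathcal R[g(B_1v+B_2\,\cdot)]$ is nonzero. Polynomials are dense in Gaussian $L^2$, so some polynomial $h$ with $\mathbb Eh(v)^2=1$ satisfies

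$$
\big|\mathbb E\big[g(B_1v+B_2z)\,h(v)\,(\|z\|^2-m)\big]\big|>0. \tag{11}
$$

For fixed $h$ and a fixed index of $g$, the left side is continuous in the tuple. A finite subcover now gives $N$ and $\kappa_0>0$ such that, for every bad tuple, the left side of (11) is at least $\kappa_0$ for some $g$ and some unit-norm $h$ of degree at most $N$.

Now take an admissible problem and any $V\subseteq\mathbb R^d$. Let $V_1$ and $V_2$ be the projections of the row space of $U$ onto $V$ and $V^\perp$. Each has dimension at most $m$. Let $v$ and $z$ be orthonormal coordinates of $X$ in $V_1$ and $V_2$, padded to length $m$ with independent Gaussians. Then $UX_V=B_1v$ and $UX_\perp=B_2z$, where the padded columns are zero and $B_1B_1^\top+B_2B_2^\top=I_m$.

Suppose $(F,a_j,B_1,B_2)$ is bad for some $j$, and take the corresponding $g$ and $h$. By conditions 1 and 2 of Definition 3, $g(UX)=G_i(X)$ for some output $i$. The padding of $z$ contributes zero to (11). Averaging $h$ over the padding of $v$ gives a polynomial $\sum_\beta\theta_\beta h_\beta$ with $\sum_\beta\theta_\beta^2\le1$. For an orthonormal basis $(e_l)$ of $V_2$, Cauchy–Schwarz yields

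$$
\kappa_0\le\Big|\sum_l\sum_\beta\theta_\beta\,e_l^\top M_{i\beta}e_l\Big|\le m\,\Gamma(V).
$$

Put $\kappa=\kappa_0/m$. If $\Gamma(V)<\kappa$, none of these $J$ tuples is bad. Then $\|G(X)-G(X_V)\|_\infty\le\varepsilon'/2$ outside an event of probability $\varepsilon'/2$, and it is always at most one. ∎

### B.2 Large Gradients Give Relevant Directions

**Lemma 11.** *For every output $i$ and every unit vector $w\perp V$, we have $\sum_\beta\|M_{i\beta}w\|^2\le L_0^2\|Uw\|^2$.*

**Proof.** Gaussian integration by parts along $w$ gives

$$
M_{i\beta}w=\mathbb E\big[\partial_wG_i(X)\,h_\beta(X_V)\,X_\perp\big].
$$

As $e$ ranges over an orthonormal basis of $V^\perp$, the functions $h_\beta(X_V)\langle e,X\rangle$ are orthonormal. By Bessel's inequality, the sum is at most $\mathbb E(\partial_wG_i)^2\le L_0^2\|Uw\|^2$. ∎

### B.3 Analysis of the Algorithm

Set $\varepsilon'=\varepsilon/8$, and take $N$ and $\kappa$ from Lemma 10. Put $D_0=\lfloor4mL_0^2/\kappa^2\rfloor$, and allow at most $D_0+1$ rounds. In each round, the number of indices $\beta$ is at most the constant $N_0=\binom{D_0+N}{N}$.

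**Estimating the gradients.** Condition on $V$, and put $\tau_0=\kappa/(8\sqrt{N_0})$. Since $X_V$ and $X_\perp$ are independent, subtracting $o_i$ in (3) does not change the mean. Truncation changes the mean by at most $2\,\mathbb E|h_\beta-\tilde h_\beta|\le2/B$ in operator norm. Take $B=2/\tau_0$.

For a fixed unit vector, the quadratic form of (3) has subexponential norm $O(B)$. Apply Bernstein's inequality on a $1/4$-net of the sphere, of size at most $9^d$. Take a union bound over outputs, indices $\beta$, and rounds. With $C(d+\log(J/\delta))$ examples per round, all empirical matrices lie within $\tau_0$ of their means with probability at least $1-\delta/2$. On this event, in every round and for every $i$,

$$
\Big(\sum_\beta\|\widehat M_{i\beta}-M_{i\beta}\|_{\rm op}^2\Big)^{1/2}\le\kappa/4. \tag{12}
$$

**Termination.** The empirical matrices annihilate $V$, so every added direction $w$ is orthogonal to the earlier ones. By (12) and Lemma 11, it satisfies $\|Uw\|\ge\kappa/(2L_0)$. The sum of $\|Uw\|^2$ over an orthonormal set is at most $m$. Thus at most $D_0$ directions are added, and the stopping test succeeds within the allowed rounds. At that point (12) gives $\Gamma(V)<\kappa$, so Lemma 10 applies.

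**Fitting the heads.** Partition $V$ into at most $N_1$ cells, where $N_1$ is a constant. Use one outer cell of Gaussian mass at most $\varepsilon'$ and cubes of diameter at most $\varepsilon'/L_0$. Measure errors by $\mathbb E\|\cdot\|_\infty$.

The function $G(x_V)$ is within $2\varepsilon'$ of a cellwise constant function, so $G$ is within $3\varepsilon'$ of it. By Jensen's inequality, $G$ is within $6\varepsilon'$ of its own cellwise mean.

Cells of mass below $\varepsilon'/N_1$ have total mass at most $\varepsilon'$. On all other cells, Chernoff and Hoeffding bounds show that $C\log(2J/\delta)$ examples estimate every coordinate of the cell mean to within $\varepsilon'$, with probability at least $1-\delta/2$. The total error is at most $8\varepsilon'=\varepsilon$, and (1) gives the regret bound.

Each round forms $(K+J)N_0$ matrices of size $d\times d$ and solves $K+J$ symmetric eigenvalue problems. This gives the stated running time. ∎

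## C Proof of Theorem 4

### C.1 The Hard Family

Since $q$ is even,

$$
f_q(z)=\cot\!\Big(\frac\pi{2q}\Big)\sum_{i<q}(-1)^i|\langle b_i,z\rangle|.
$$

This function changes sign under rotation by $\pi/q$ and is even under reflection in the first axis. It is linear on each sector between consecutive multiples of $\pi/q$. By the two symmetries, it vanishes on the bisector of each sector. There it therefore equals $\pm\ell\|z\|\sin\vartheta$, where $\vartheta$ is the angle from the bisector.

The gradient jump between adjacent sectors has size $2\ell\cos(\pi/2q)$, and also size $2\cot(\pi/2q)$. Hence $\ell=1/\sin(\pi/2q)\le q$. So $f_q$ is $q$-Lipschitz, and

$$
|f_q(Z)|=\zeta\|Z\|,\qquad \zeta=\frac{|\sin\vartheta|}{\sin(\pi/2q)}\in[0,1]. \tag{13}
$$

Here $\zeta$ is independent of $\|Z\|$. Concavity of the sine gives $\Pr(\zeta\ge1/2)\ge1/2$.

The next lemma follows the argument of Diakonikolas et al. (2020). Put $\tau=2d^{-q/8}$.

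**Lemma 12.** *For large $d$ there is a set $\mathcal U$ of at least $e^{\sqrt d/16}/3$ matrices with the following property. For every odd $\omega:\mathbb R\to[-1,1]$ and every $\varphi:\mathbb R^d\to[-1,1]$, at most $d^{q/4}$ matrices $U\in\mathcal U$ satisfy*

$$
\big|\mathbb E[\varphi(X)\,\omega(f_q(UX))]\big|>\tau.
$$

**Proof.** Let $U,U'$ be independent uniformly random matrices with two orthonormal rows. Each entry of $U'U^\top$ exceeds $t$ in absolute value with probability at most $2e^{-dt^2/2}$. Thus $\|U'U^\top\|_{\rm op}>d^{-1/4}$ with probability at most $8e^{-\sqrt d/8}$. A union bound gives a set $\mathcal U$ of the stated size in which all distinct pairs satisfy $\|U'U^\top\|_{\rm op}\le d^{-1/4}$.

The function $\omega\circ f_q$ changes sign under rotation by $\pi/q$. Its angular frequencies are therefore odd multiples of $q$, and it is orthogonal to all polynomials of degree below $q$. The correlation of its degree-$l$ Hermite components at $UX$ and $U'X$ is a quadratic form in $(U'U^\top)^{\otimes l}$. Summing over $l\ge q$ gives, for distinct $U,U'\in\mathcal U$,

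$$
\big|\mathbb E[\omega(f_q(UX))\,\omega(f_q(U'X))]\big|\le d^{-q/4}=\tau^2/4.
$$

Suppose that $n_0\ge1$ matrices satisfy the inequality in the lemma. Add the corresponding functions with suitable signs. Cauchy–Schwarz gives $n_0^2\tau^2\le n_0+n_0^2\tau^2/4$. Hence $n_0\le4/(3\tau^2)\le d^{q/4}$. ∎

### C.2 The Two-Stage Lower Bound

Encode labels and predictions as $\pm1$. Write $f=f_q(Ux)$ and $\mu=\tanh(|f|/2)$. The best class has accuracy $(1+\mu)/2$, and the expert has accuracy $(5+3\mu^2)/8$. The advantage of predicting over deferring is

$$
\Psi(f)=\frac{(1-\mu)(3\mu-1)_+}{8}.
$$

This is bounded below by a positive constant for $|f|\in[1,4]$. By (13), $|f|$ lies in that range whenever $\zeta\ge1/2$ and $\|UX\|\in[2,4]$. Thus $\mathbb E\Psi\ge c_1$ for an absolute constant $c_1>0$.

Where $h\ne\operatorname{sign}f$, the frozen classifier has accuracy at most $1/2$. The router's best option there is the expert, and it loses $\Psi(f)$. Hence, for every router,

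$$
\operatorname{Reg}(h,r)\ge\tfrac12\,\mathbb E\Psi-\tfrac12\,\mathbb E\big[h(X)\,\Psi(f)\operatorname{sign}f\big]. \tag{14}
$$

Every query has the form $\varphi_0(x)+y\varphi_1(x)$ with $|\varphi_1|\le1$. Its expectation is $\mathbb E\varphi_0+\mathbb E[\varphi_1\tanh(f/2)]$. Let the oracle answer $\mathbb E\varphi_0$ whenever that answer is valid.

Fix the learner's random seed and simulate it with the answers $\mathbb E\varphi_0$. The resulting queries and output $h$ do not depend on $U$. Apply Lemma 12 to each query, and to $h$ with the odd function $\omega(t)=\Psi(t)\operatorname{sign}t$. For all but $(e^{\sqrt d/32}+1)d^{q/4}$ members of $\mathcal U$, every answer is valid and the last expectation in (14) is at most $\tau$.

Since $q\le d^{1/3}$, the exceptional fraction tends to zero as $d\to\infty$, uniformly in $q$. Also $\tau\le c_1/2$ for large $d$. Averaging over the seed gives one $U$ for which (14) is at least $c_1/4$ with probability at least $0.9$. ∎

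### C.3 The One-Stage Upper Bound

Take $V=\{0\}$ and the constant polynomial in (3). For the expert output, the mean is

$$
M=U^\top\,\mathbb E\big[a(Z)(ZZ^\top-I_2)\big]\,U,\qquad a(z)=\tfrac58+\tfrac38\tanh^2\!\big(f_q(z)/2\big).
$$

The function $a$ is invariant under rotation by $\pi/q$. A symmetric $2\times2$ matrix that commutes with this rotation is scalar. Hence $M=\frac12\mathcal R[a]\,U^\top U$.

By (13), $\mathcal R[a]=\frac38\mathbb E\,\nu(\zeta)$, where $\nu(t)=\mathcal R[\tanh^2(t\|\cdot\|/2)]$. The function $\nu$ is continuous. By Lemma 9, it is nonnegative, and positive on $[1/2,1]$. Thus $\mathcal R[a]$ is at least an absolute positive constant.

As in Appendix B.3, $O(t^{-2}(d+\log(1/\delta)))$ examples estimate $M$ to operator-norm error $t\le1$. Let $V$ be the top two-dimensional eigenspace of the estimate. The Davis–Kahan theorem gives $\|UP^\perp\|_{\rm op}=O(t)$. Since $f_q$ is $q$-Lipschitz,

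$$
\mathbb E\|G(X)-G(X_V)\|_\infty=O(qt).
$$

Choose $t$ to be a small multiple of $\varepsilon/q$, and fit the heads as in Appendix B.3. Because $V$ is a plane, this needs only $\operatorname{poly}(q/\varepsilon)$ cells. Inequality (1) completes the proof. ∎

All statistics used here are sample means with subexponential tails. After clipping, they can be replaced by statistical queries of inverse-polynomial tolerance. The separation therefore also holds with both learners in the same query model.

## D Proof of Proposition 8

**Part (a).** Write a marginal query as $\varphi_0(x,y)+\sum_j\varphi_j(x,y)t_j$. Comparing $t=(1,\dots,1)$ with $t=0$ shows that $|\sum_j\varphi_j|\le2$. Since $\sigma(f)=\frac12+\frac12\tanh(f/2)$, the expectation of the query is a term independent of $U$, plus $\mathbb E[\varphi(X)\tanh(f/2)]$ for some $|\varphi|\le1$.

Given a policy, let $b(x)=1$ where it defers and $b(x)=-1$ elsewhere. Every class has accuracy $1/2$, and every expert has accuracy $\sigma(f)$. The regret is therefore

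$$
\tfrac14\,\mathbb E|\tanh(f/2)|-\tfrac14\,\mathbb E[b(X)\tanh(f/2)].
$$

By (13), the first term is at least an absolute positive constant. The argument of Appendix C.2, with $b$ in place of $h$, bounds the second expectation by $\tau$ for some $U$, with probability at least $0.9$.

**Part (b).** Treat $T_1$ as a binary label and $T_2$ as an expert's answer. This expert's correctness bit is $\mathbf 1\{T_1=T_2\}$, and its profile is $A_0$. The decoupled surrogate for the auxiliary problem consists of the head for $T_1$ and the agreement head.

By Theorem 6, we obtain $\widehat\alpha$ with $\mathbb E|\widehat\alpha(X)-\sigma(f(UX))|\le\varepsilon/2$. Defer exactly when $\widehat\alpha>1/2$. By (1), the regret is at most $\varepsilon$. ∎

## E Limitations

The proofs use Gaussian inputs, positively homogeneous logits, and one expert whose accuracy follows a difficulty profile exactly. Theorem 6 gives no explicit bound on its constant or tuning parameters. They may be very large, because the rigidity argument examines inputs far in the Gaussian tail. We do not prove that stochastic gradient descent on a fixed architecture attains the same guarantee. The lower bounds apply to statistical-query learners, rather than to all polynomial-time algorithms. Finally, the Covertype observation motivated our question, but we do not claim that this mechanism explains that experiment.
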